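# Learning Running Times for AND–OR Search: An $n^{1/2+\varepsilon}$-Approximation for Read-Once Formulas of Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A cost-sensitive decision tree pays for each attribute it inspects, and a good tree has small expected cost. We study how to find such a tree when the target is a read-once AND–OR formula on $n$ independent attributes. Testing attributes in order of cost gives approximation ratio $n$, and whether a polynomial-time algorithm can achieve a non-trivial ratio has been posed as an open problem. For every fixed $\varepsilon>0$, we give a randomized, zero-error, polynomial-time strategy with ratio $O(n^{1/2+\varepsilon})$, for arbitrary depth, costs, and probabilities. The ratio improves to $O(n^\varepsilon)$ for depth $o(\log n/\log\log n)$. Both results follow from one theorem about proving a formula within a budget. At any depth, a budget larger by a factor $O(n^\varepsilon/\eta^2)$ suffices to compete with the best prover whose attributes have log-odds lower by $\eta$. The algorithm learns the running times of its own subprovers from simulations. Its analysis rests on an inequality that bounds the variance a decision tree can explain through a noisy channel.

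## 1. Introduction

Diagnostic systems, goal-directed provers, and cost-sensitive classifiers all decide which piece of evidence to acquire next. A basic model of this decision is the probabilistic AND–OR tree. Its leaves are independent tests with known costs and success probabilities, and the task is to determine the value of the root at minimum expected cost. The model appears in work on satisficing search and speedup learning (Greiner and Orponen, 1996; Greiner et al., 2006), learning with attribute costs (Kaplan et al., 2005), and stochastic Boolean function evaluation (Deshpande et al., 2013).

Trees of depth two can be solved exactly (Boros and Ünlüyurt, 2000). For general trees, the best published ratio we know is $n$, obtained by testing in order of increasing cost (Kaplan et al., 2005). Hellerstein, Plank, and Schewior (2026) record as open whether any non-trivial polynomial-time approximation exists. One difficulty is that a good strategy may need to inspect many subtrees briefly before committing to any of them.

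Our approach is to learn which subtrees will be cheap to prove. We split the formula into a small number of subgoals and build a prover for each. We then make tests that help predict the running times of these provers, and run the combination with the smallest predicted time. For this to work, no cheap competing strategy may know much more about those running times than we do.

Running times can depend erratically on the input, so we first smooth them. The predictor sees a copy of the input in which a few ones have been hidden at random. The subprovers still see those ones, which act as noise from the predictor's point of view. Because the formula is monotone, a proof found in the masked copy is also a proof for the real input. The price is that we compete with strategies facing slightly worse odds, and this price can be bounded separately.

**Contributions.**

- We give a prover that competes at any depth with the best budgeted prover for log-odds lower by $\eta$, with overhead $O(n^\varepsilon/\eta^2)$ (Theorem 3.1).
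- We obtain a polynomial-time $O(n^{1/2+\varepsilon})$-approximation of the minimum expected cost for all read-once formulas, which answers the question above (Theorem 4.3).
- We improve the ratio to $O(n^\varepsilon)$ for depth $o(\log n/\log\log n)$. The exponent of the running time does not depend on the depth.
- For the budgeted problem at any depth, we show that overhead $O(n^\varepsilon)$ suffices for all common shifts of the log-odds outside a set of polynomially small measure (Corollary 5.1).

## 2. AND–OR Search as Budgeted Proving

**Formulas and strategies.** Let $f$ be a formula of AND and OR gates in which each of $x_1,\dots,x_n$ occurs at most once, with $n\ge2$. Negations can be pushed to the leaves and absorbed into the variables, so we take $f$ to be monotone. Its depth $d$ is measured with gates of unbounded fan-in. The variables are independent, $\Pr(x_i=1)=p_i\in(0,1)$, and testing $x_i$ costs $c_i>0$.

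A *strategy* chooses tests adaptively and may use private coins. We write $\mathrm{OPT}$ for the least expected cost of a strategy that always continues until its observations determine $f(x)$. An algorithm implements a strategy by computing its tests one at a time. Throughout, $C$ denotes an absolute constant that may change from line to line.

**Provers.** A partial assignment *proves* a monotone function $g$ if it makes $g$ identically one. A *prover* is a strategy that may stop at any time and may declare success only when its observations prove $g$. Define

$$V_T(g,p):=\max\{\Pr(\pi\text{ succeeds}) : \pi\text{ is a prover for }g\text{ that never spends more than }T\}.$$

This quantity is nondecreasing in each $p_i$, since a prover can simulate lower probabilities by ignoring some ones. For $\theta\in\mathbb R$, define the shifted probabilities $p^\theta$ by

$$\frac{p_i^\theta}{1-p_i^\theta}=e^\theta\frac{p_i}{1-p_i}.$$

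**Masked layers.** Fix an integer $L\ge1$ and $\eta\in(0,1)$. Put

$$\tau:=\frac{\eta}{2(L+1)},\qquad \kappa:=1-\tau.$$

We construct layers $x=x^0\ge x^1\ge\dots\ge x^{L+1}$. If $x_i^{j-1}$ has mean $s$, then a one in this position is kept in layer $j$ with probability $\kappa/(\kappa s+1-s)$, independently of everything else. This multiplies the odds by $\kappa$. Since $\kappa^{L+1}\ge1-\eta/2\ge e^{-\eta}$, the last layer has probabilities at least $p^{-\eta}$.

The *columns* $(x_i^0,\dots,x_i^{L+1})$ are independent Markov chains. When our algorithm first tests $x_i$, it draws the rest of that column itself. A repeated test is paid for again and returns the same column.

**Goals and plans.** The following decomposition, which uses the separator argument of Brent (1974), lets us treat any formula as having only $L$ levels.

**Proposition 2.1 (Goal hierarchy).** *One can construct in polynomial time a tree of sets of variables, called clusters, with levels $0,\dots,L$ and the following properties.*

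1. *The root has level $L$. The children of a cluster partition it, and a cluster of level $0$ has at most one variable.*
2. *Each cluster has at most two goals. These are constants or monotone read-once functions of its variables, and $f$ is a goal of the root.*
3. *The children of a cluster have at most $K:=54n^{3.2/L}$ goals in total, called its subgoals.*
4. *Every goal $g$ of positive level has a nonempty family of sets of subgoals, called plans, such that $g=\bigvee_\Pi\bigwedge_{u\in\Pi}u$. Given weights on the subgoals, a plan of minimum total weight can be found in polynomial time.*

We also use the word *goal* for any restriction of a goal. Its subgoals are restricted in the same way, and its plans are unchanged. By monotonicity, a partial assignment proves a goal exactly when it proves every member of some plan.

## 3. Learning the Running Times of Subprovers

To describe the algorithm, assume that all costs lie in $[1,n]$. The proof of Theorem 3.1 reduces to this case. Let $M$ be the least power of two with $M\ge128n^2$, and put

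$$t:=\log_2M,\qquad \mathcal R:=\{1,2,4,\dots,M\}.$$

For a real function $F$ of independent bits, let $\mathrm{Inf}_i(F):=\mathbb E[\mathrm{Var}_i F]$, where $\mathrm{Var}_i$ is the variance over bit $i$ with the other bits fixed.

**The recursive prover.** The procedure $\mathsf{Prove}_\ell(g)$ takes a goal of level $\ell$. It stops as soon as its goal becomes constant, and succeeds if that constant is one.

For $\ell=0$, it tests the single variable. For $\ell\ge1$, it goes through $R\in\mathcal R$ in increasing order and calls $\mathsf{Try}_\ell(g,R)$, defined below, $t$ times at each scale. After every call, it restricts $g$ by the real values of all variables tested during that call.

The *truncated running time* $Z_g$ is the smaller of $M$ and the total test cost if the procedure succeeds. It equals $M$ otherwise.

**Prediction targets.** Consider a call $\mathsf{Try}_\ell(g,R)$. For each subgoal $u$, let

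$$Y_u:=\min\{Z_u,R\}/R\in[0,1].$$

Here $Z_u$ refers to a run of $\mathsf{Prove}_{\ell-1}(u)$ on the actual columns with its own coins. It is defined whether or not that run is executed. It depends only on those coins and on layers $0,\dots,\ell-1$.

For a partial assignment $\sigma$ to layer $\ell$, let $F_{u,\sigma}$ be the function $\mathbb E[Y_u\mid x^\ell]$ with $\sigma$ substituted. Define

$$\mu_u(\sigma):=\mathbb E F_{u,\sigma},\qquad I_i(\sigma):=\sum_u\mathrm{Inf}_i(F_{u,\sigma}),\qquad \lambda:=\frac{3Kt}{\tau R}.$$

**One attempt.** The procedure $\mathsf{Try}_\ell(g,R)$ starts with empty $\sigma$ and has three steps.

1. *Probe.* Estimate every $I_i(\sigma)$ to within $\lambda$. If an unassigned variable has estimate at least $2\lambda c_i$, test it, add only $x_i^\ell$ to $\sigma$, and repeat. Abort the call before any test that would take the cost of this step above $R$.
2. *Select.* Estimate every $\mu_u(\sigma)$ to within $1/(16K)$. Choose a plan $\widehat\Pi$ of minimum estimated weight.
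3. *Execute.* Run $\mathsf{Prove}_{\ell-1}(u)$ for each $u\in\widehat\Pi$, without giving these runs the results of Step 1. Abort the call before any test that would take the cost of this step above $R$.

The call costs at most $2R$. It succeeds if every run in Step 3 succeeds. All estimates come from simulating the subprovers on synthetic inputs, so they use no real tests.

**Theorem 3.1 (Running-time prediction gives competitive proving).** *Let*

$$A_L(n):=n^{7/L}(C\log n)^{2L+1}.$$

*For every read-once formula $f$, positive costs, budget $T>0$, and $\eta,\gamma\in(0,1)$, there is a randomized prover that uses $n^{O(L)}$ operations, never spends more than*

$$\frac{A_L(n)}{\gamma\eta^2}\,T,$$

*and proves $f$ on $x\sim p$ with probability at least $V_T(f,p^{-\eta})-\gamma$.*

**Choice of the number of levels.** For constant $L>7/\varepsilon$, the algorithm runs in polynomial time and $A_L(n)=O(n^\varepsilon)$. For $L$ of order $\sqrt{\log n/\log\log n}$, it runs in quasi-polynomial time and $A_L(n)=2^{O(\sqrt{\log n\log\log n})}$.

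We count arithmetic operations and biased coin flips. For rational inputs, the coins can be approximated using polynomially many fair bits. This changes success probabilities negligibly and affects neither the cost caps nor the validity of proofs.

**Proof ingredients.** Masking gives each prediction target total influence at most $1/\tau$, which bounds the cost of probing. When probing ends, every influence is small relative to its cost. The next lemma then shows that no cheap competitor can change our predictions by much.

**Lemma 3.2 (Variance explained through a noisy channel).** *Let $F$ be a real function of layer $\ell\le L$. Let $\rho$ be the transcript of a decision tree that reads layer $L+1$ and tests coordinate $i$ with probability $\delta_i$. Then*

$$\mathrm{Var}\big(\mathbb E[F\mid\rho]\big)\le\frac1\tau\sum_i\delta_i\,\mathrm{Inf}_i(F).$$

Whenever a competitor finds a plan that our subprovers can execute cheaply, our selected plan is therefore likely to be cheap too. The two factors of $1/\tau$ enter the recursion additively, so they are paid once and do not multiply across levels. Appendix A contains the proofs.

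## 4. What the Bound Says About Expected Cost

**Short strategies tolerate a small shift.** Theorem 3.1 compares with a prover at lower odds. A prover that makes few tests can barely detect this change.

**Proposition 4.1.** *If every prover with budget $T$ makes at most $m$ tests, then*

$$V_T(f,p^{-\eta})\ge V_T(f,p)-\eta\sqrt m/4.$$

Testing all variables of cost at most $T/\sqrt n$ costs at most $\sqrt n\,T$ and leaves $m\le\sqrt n$. We may then take $\eta$ of order $n^{-1/4}$.

**Shallow formulas tolerate a larger shift.** In a shallow formula, a proof damaged by masking can usually be repaired cheaply.

**Proposition 4.2.** *There is an absolute constant $C_0$ with the following property. Suppose that $f$ has depth at most $d$, all costs lie in $[1,n]$, and $b:=(C_0t)^{4d+1}\le n$. For $\eta:=1/(64b)$ and $T':=2304\,tbn$,*

$$V_{T'}(f,p^{-\eta})\ge V_n(f,p)-1/16.$$

**From budgets to expected cost.** We apply the prover to $f$ and to its negation, with geometrically increasing budgets.

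**Theorem 4.3 (Approximation of the optimal decision tree).** *For every $L\ge1$, there is a randomized strategy that always determines $f(x)$ and has expected cost at most*

$$C\,A_L(n)\,\min\big\{\sqrt n,\ (C\log n)^{12d+4}\big\}\cdot\mathrm{OPT}.$$

*Its running time is $n^{O(L)}$ times a polynomial in the input length.*

*In particular, for every fixed $\varepsilon>0$, polynomial time suffices for ratio $O(n^{1/2+\varepsilon})$ at any depth, and for ratio $O(n^\varepsilon)$ at depth $o(\log n/\log\log n)$.*

## 5. Wide and Narrow Threshold Regimes

The overhead in Theorem 3.1 is determined by how far the odds can be lowered without losing much success probability.

**Wide thresholds.** The function $\theta\mapsto V_T(f,p^\theta)$ is bounded and monotone, so it can be steep only on a small set.

**Corollary 5.1 (Most shifts are easy).** *Fix $\varepsilon>0$ and let $\gamma=n^{-\varepsilon/10}$. There is a polynomial-time prover that spends $O(n^\varepsilon T)$ and has the following property. For every $f,p,c,T$, and all $\theta\in\mathbb R$ outside a set of Lebesgue measure at most $\gamma$, it succeeds on the instance with probabilities $p^\theta$ with probability at least $V_T(f,p^\theta)-2\gamma$.*

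When all leaves share one success probability, the exceptional values of that probability have measure at most $\gamma/4$. The formula may have any depth.

**Narrow thresholds.** Our guarantee is weakest when a shift of order $n^{-1/4}$ already changes the optimal success probability by a constant, after the cheap variables have been read. Proposition 4.1 shows that no narrower transition can occur. This is the source of the exponent $1/2$.

## 6. Related Work

**Evaluation of AND–OR trees.** Boros and Ünlüyurt (2000) and Greiner et al. (2006) solve depth two. Greiner et al. also show that depth-first strategies can be far from optimal on deeper trees. Happach et al. (2020) approximate the best non-adaptive order within a constant factor in pseudo-polynomial time. This does not approximate the adaptive optimum, because the adaptivity gap can be nearly linear (Hellerstein et al., 2022). Charikar et al. (2000) compare with the cheapest certificate for each input, and the best ratio against that benchmark can be linear in $n$.

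**Influence and decision-tree induction.** The closest algorithmic work is that of Blanc, Lange, and Tan (2020). They test the variable with the largest influence per unit cost and use total influence as a potential, as our probing step does. For monotone functions under the uniform distribution, they obtain error $O(\epsilon)$ at $O(\sqrt n/\epsilon^2)$ times the optimal cost for error $\epsilon$. That guarantee concerns prediction. A formula that is almost surely true needs no tests to predict, although finding a proof may be expensive. Influences of noise-smoothed functions were used for tree induction by Blanc, Gupta, Lange, and Tan (2020).

**Inequalities for decision trees.** Lemma 3.2 has the form of the inequality of O'Donnell, Saks, Schramm, and Servedio (2005). Their version for squared differences of real-valued functions loses a factor equal to the depth of the tree. Ours loses the inverse noise rate. Its proof tracks Fourier mass under restrictions, as does the revealment theorem of Schramm and Steif (2010). The goal of making predictions that no cheap test can improve is familiar from the regularity lemma of Trevisan et al. (2009).

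**Other ingredients.** The masked layers are a form of sprinkling (Ajtai et al., 1982). Selecting solvers by predicted running time is standard in algorithm portfolios (Xu et al., 2008). The doubling argument follows the analysis of stochastic covering by Im et al. (2016). Proposition 4.2 is an analogue, for proof search, of the low sensitivity of shallow circuits (Boppana, 1997). Its proof uses retirement values in the style of Gittins (1979) and a product argument in the style of Nisan et al. (1999).

**Positioning.** Our contribution is to reduce the search for a certificate to the prediction of subprover running times. Masking makes those running times predictable while preserving the competitor's proofs. This lets influence-based methods solve a zero-error problem with arbitrary costs and probabilities.

## 7. Conclusion

Read-once formulas admit a polynomial-time $O(n^{1/2+\varepsilon})$-approximation of their minimum expected evaluation cost. The ratio improves to $O(n^\varepsilon)$ up to nearly logarithmic depth. For a fixed budget, the smaller overhead also holds at every depth away from narrow thresholds.

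**Limitations.** The algorithm is randomized, assumes known independent probabilities, and takes time $n^{O(1/\varepsilon)}$. Corollary 5.1 concerns success within a budget and does not bound expected cost. We prove no lower bounds, and we do not obtain the constant or logarithmic ratio asked about by Hellerstein et al. (2022).

**Future work.** It would be useful to know whether the factor $1/\tau$ in Lemma 3.2 can be replaced by a polylogarithmic function of $n$. Another direction is connectivity in general graphs, where one test can serve many subgoals.

## References

- M. Ajtai, J. Komlós, and E. Szemerédi. Largest random component of a $k$-cube. *Combinatorica*, 1982.
- G. Blanc, N. Gupta, J. Lange, and L.-Y. Tan. Universal guarantees for decision tree induction via a higher-order splitting criterion. *NeurIPS*, 2020.
- G. Blanc, J. Lange, and L.-Y. Tan. Query strategies for priced information, revisited. arXiv:2010.11381, 2020.
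- R. Boppana. The average sensitivity of bounded-depth circuits. *Information Processing Letters*, 1997.
- E. Boros and T. Ünlüyurt. Sequential testing of series-parallel systems of small depth. In *Computing Tools for Modeling, Optimization and Simulation*, 2000.
- R. Brent. The parallel evaluation of general arithmetic expressions. *Journal of the ACM*, 1974.
- M. Charikar, R. Fagin, V. Guruswami, J. Kleinberg, P. Raghavan, and A. Sahai. Query strategies for priced information. *STOC*, 2000.
- A. Deshpande, L. Hellerstein, and D. Kletenik. Approximation algorithms for stochastic Boolean function evaluation and stochastic submodular set cover. arXiv:1303.0726, 2013.
- J. Gittins. Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society B*, 1979.
- R. Greiner, R. Hayward, M. Jankowska, and M. Molloy. Finding optimal satisficing strategies for and-or trees. *Artificial Intelligence*, 2006.
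- R. Greiner and P. Orponen. Probably approximately optimal satisficing strategies. *Artificial Intelligence*, 1996.
- F. Happach, L. Hellerstein, and T. Lidbetter. A general framework for approximating min sum ordering problems. arXiv:2004.05954, 2020.
- L. Hellerstein, D. Kletenik, N. Liu, and R. T. Witter. Adaptivity gaps for the stochastic Boolean function evaluation problem. arXiv:2208.03810, 2022.
- L. Hellerstein, B. M. Plank, and K. Schewior. Approximating matroid basis testing for partition matroids using budget-in-expectation. arXiv:2601.06723, 2026.
- S. Im, V. Nagarajan, and R. van der Zwaan. Minimum latency submodular cover. *ACM Transactions on Algorithms*, 2016.
- H. Kaplan, E. Kushilevitz, and Y. Mansour. Learning with attribute costs. *STOC*, 2005.
- N. Nisan, S. Rudich, and M. Saks. Products and help bits in decision trees. *SIAM Journal on Computing*, 1999.
- R. O'Donnell, M. Saks, O. Schramm, and R. Servedio. Every decision tree has an influential variable. *FOCS*, 2005.
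- O. Schramm and J. Steif. Quantitative noise sensitivity and exceptional times for percolation. *Annals of Mathematics*, 2010.
- L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.
- L. Xu, F. Hutter, H. Hoos, and K. Leyton-Brown. SATzilla: portfolio-based algorithm selection for SAT. *JAIR*, 2008.

## Appendix A. Proofs of the Main Results

This appendix proves all results except Proposition 4.2, which is proved in Appendix B.

We repeatedly use *induced provers*. Suppose a strategy runs on several disjoint groups of independent variables, and an event determined by its transcript implies that a function of one group has been proved. Treating the other groups as private coins gives a prover for that function with exactly this success event. It pays only for tests in its own group, so the expected costs over all groups sum to the original expected cost.

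### A.1 Proof of the goal-hierarchy proposition

Make all gates binary. A *context* is a read-once formula with at most one special leaf, called its hole. Its cluster is its set of variables. Its goals $Q^0,Q^1$ are obtained by filling the hole with $0$ or $1$, and they coincide if there is no hole.

Let $Q$ have $N\ge2$ variables. Choose a deepest node with more than $N/2$ variables below it. If there is a hole, make this choice among the nodes on the path from the root to the hole. The chosen node is a gate $\circ$, so

$$Q=Q_1[Q_2\circ Q_3],$$

where the brackets denote substitution into the hole of $Q_1$. We let $Q_2$ contain the hole of $Q$, if there is one.

The contexts $Q_1$ and $Q_2$ each have at most $N/2$ variables. The context $Q_3$ has no hole, and it has at most $N/2$ variables if $Q$ has no hole. Two successive splits therefore halve the size. Recursive splitting gives a ternary tree of height at most $H:=2\lceil\log_2n\rceil$.

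By monotonicity, for $z\in\{0,1\}$,

$$Q^z=Q_1^0\vee\big(Q_1^1\wedge(Q_2^z\circ Q_3)\big).\tag{1}$$

Pad every branch to length $L\lceil H/L\rceil$ by repeating its last cluster, and keep every $\lceil H/L\rceil$-th level. Each cluster now has at most $2\cdot3^{\lceil H/L\rceil}\le K$ subgoals.

Expanding (1) between consecutive retained levels defines the plans. Every AND in (1) joins different child clusters. A minimum-weight plan is therefore found by adding weights at AND gates and taking minima at OR gates. ∎

### A.2 Influences across layers

Let $\chi_i^j$ be $x_i^j$ normalized to have mean zero and variance one. Products of these variables form an orthonormal basis for the functions of layer $j$. In this basis, $\mathrm{Inf}_i(F)=\sum_{S\ni i}\widehat F(S)^2$.

Two bits $y\le x$ with means $s'\le s$ have squared correlation $s'(1-s)/(s(1-s'))$, which is the ratio of their odds. Every function of a bit is affine, so

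$$\mathbb E[\chi_i^j\mid x_i^{j'}]=\kappa^{(j'-j)/2}\chi_i^{j'}\qquad(j<j').\tag{2}$$

**Proof of Lemma 3.2.** Put $\bar\kappa:=\kappa^{L+1-\ell}\le1-\tau$ and $h:=\mathbb E[F\mid x^{L+1}]$. By (2), $\widehat h(S)=\bar\kappa^{|S|/2}\widehat F(S)$. On functions of the last layer, define

$$\|w\|_*^2:=\sum_S\bar\kappa^{-|S|}\widehat w(S)^2.$$

At a node of the tree with transcript $\rho$ and tested set $J$, let

$$w_\rho:=h|_\rho-\mathbb E_Jh,$$

where $\mathbb E_J$ averages over the coordinates in $J$. This is a function of the untested coordinates. It vanishes at the root, and its constant coefficient is $\mathbb E[F\mid\rho]-\mathbb EF$.

Suppose that $i$ is tested next, and abbreviate $\chi_i=\chi_i^{L+1}$. Write

$$w_\rho=w_0+\chi_ia,\qquad \mathbb E_Jh=\mathbb E_{J\cup\{i\}}h+\chi_ie,$$

where $w_0,a,e$ do not depend on coordinate $i$. Then

$$\|w_\rho\|_*^2=\|w_0\|_*^2+\bar\kappa^{-1}\|a\|_*^2,\qquad \|e\|_*^2\le\bar\kappa\,\mathrm{Inf}_i(F).$$

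After the test, the new function is $w_0+\chi_i(a+e)$, with $\chi_i$ replaced by its observed value. Its expected squared norm is

$$\|w_0\|_*^2+\|a+e\|_*^2\le\|w_0\|_*^2+\frac{\|a\|_*^2}{\bar\kappa}+\frac{\|e\|_*^2}{1-\bar\kappa}\le\|w_\rho\|_*^2+\frac{\mathrm{Inf}_i(F)}{\tau}.$$

Summing over the tree gives $\mathbb E\|w_\rho\|_*^2\le\tau^{-1}\sum_i\delta_i\mathrm{Inf}_i(F)$ for the final transcript. The square of the constant coefficient is at most $\|w_\rho\|_*^2$, which proves the lemma. ∎

### A.3 Estimation and the cost of probing

Given values in layer $\ell$, the lower layers can be sampled column by column using Bayes' rule. Simulating $\mathsf{Prove}_{\ell-1}(u)$ on a sample consistent with $\sigma$ gives an unbiased estimate of $\mu_u(\sigma)$.

To estimate $\mathrm{Inf}_i(F_{u,\sigma})$, sample the unassigned coordinates of layer $\ell$ other than $i$. For each $z\in\{0,1\}$, set $x_i^\ell=z$ and draw two values $Y^z,\widetilde Y^z$ of $Y_u$, with all four draws conditionally independent. If $s=\Pr(x_i^\ell=1)$, then

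$$s(1-s)(Y^1-Y^0)(\widetilde Y^1-\widetilde Y^0)$$

lies in $[-1,1]$ and has mean $\mathrm{Inf}_i(F_{u,\sigma})$.

We have $\lambda\ge1/M$, and probing makes at most $n$ tests. By Hoeffding's inequality, $n^{O(1)}$ simulations make all estimates in one call accurate except with probability $1/M$. Each level therefore multiplies the running time by $n^{O(1)}$, and $\mathsf{Prove}_L$ uses $n^{O(L)}$ operations.

**Lemma A.1 (Cost tail).** *Suppose every test of a strategy costs at most $D$, and its expected remaining cost after every history is at most $D$. For every integer $j\ge1$, its total cost exceeds $3Dj$ with probability at most $2^{-j}$.*

*Proof.* After any history, the remaining cost exceeds $2D$ with probability at most $1/2$. When the additional cost first exceeds $2D$, it is at most $3D$. Iterate this observation $j$ times. ∎

**Lemma A.2 (Probing finishes).** *In a call $\mathsf{Try}_\ell(g,R)$, let $\mathcal E$ be the event that Step 1 is not aborted and all estimates in Steps 1 and 2 are accurate. Then $\Pr(\mathcal E^c)\le2/M$. On $\mathcal E$, the final $\sigma$ satisfies $I_i(\sigma)\le3\lambda c_i$ for every unassigned $i$.*

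*Proof.* Condition on $\sigma$. By the Markov property of the columns, $F_{u,\sigma}$ is the conditional expectation, given the remaining bits of layer $\ell$, of a $[0,1]$-valued function of the remaining bits of layer $\ell-1$. Equation (2) and Parseval's identity give

$$\sum_i\mathrm{Inf}_i(F_{u,\sigma})\le\max_{j\ge0}j\kappa^j\le1/\tau.$$

Thus the potential $\Phi(\sigma):=\sum_iI_i(\sigma)$ always lies in $[0,K/\tau]$.

Testing $i$ removes its own influence and preserves the expectation of every other influence. It therefore lowers $\Phi$ by $I_i(\sigma)$ in expectation. With accurate estimates, the chosen variable satisfies $I_i(\sigma)\ge\lambda c_i$.

Consider probing without its cost cap, stopped at the first inaccurate estimate. It satisfies Lemma A.1 with $D=K/(\tau\lambda)=R/(3t)$. Its cost exceeds $R$ with probability at most $2^{-t}=1/M$. Adding the probability of an inaccurate estimate proves the first claim. The second follows from the stopping rule and $c_i\ge1$. ∎

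### A.4 Comparison with an arbitrary prover

A *competitor* for a goal is a prover that reads only layer $L+1$ of the goal's cluster. Its coins are independent of that cluster's columns and of our algorithm's coins. We write $G$ for its success event and $c$ for its expected cost.

**Lemma A.3 (Running time on a competitor's successes).** *There are constants $B_\ell$ with $B_0=1$ and*

$$B_\ell\le Ct^2\big(B_{\ell-1}+K^2t/\tau^2\big)\tag{3}$$

*such that, for every goal $g$ of level $\ell$ and every competitor for $g$,*

$$\mathbb E[\mathbf 1_GZ_g]\le B_\ell\,c.\tag{4}$$

*Proof.* Constant goals are immediate. At level zero, success of the competitor means that it tested the variable and found $x_i^{L+1}=1$. Then $x_i=1$ and $Z_g=c_i$, which gives (4).

Let $\ell\ge1$, and assume (4) at level $\ell-1$. We first show that, for every nonconstant $g$ and every competitor,

$$\Pr\big(G\cap\{\mathsf{Try}_\ell(g,R)\text{ fails}\}\big)\le\tfrac12\Pr(G)+\frac{\beta c}{R},\qquad \beta:=16B_{\ell-1}+\frac{576K^2t}{\tau^2}+2.\tag{5}$$

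For both (4) and (5), averaging over coins lets us assume that the competitor is deterministic. If it makes no test, then $G$ is empty. We may therefore also assume $c\ge1$.

*Step 1: the competitor cannot change the predictions by much.* Let $\mathcal F$ record $\sigma$ and the simulations used in Steps 1 and 2 of the call. Let $J$ be the set probed. Let $\mathcal G$ additionally record $x_J^{L+1}$ and the competitor's transcript. Define

$$\nu_u:=\mathbb E[Y_u\mid\mathcal G],\qquad \mu_u:=\mu_u(\sigma)=\mathbb E[Y_u\mid\mathcal F].$$

Given $\mathcal F$, the bits $x_J^{L+1}$ are independent of the lower layers and of all other columns. Once these bits are fixed, the competitor is a decision tree on the remaining bits of the last layer. Also, $Y_u$ is conditionally independent of the last layer given layer $\ell$. Lemma 3.2 therefore applies to each $F_{u,\sigma}$. Combining it with Lemma A.2 gives

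$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_u(\nu_u-\mu_u)^2\Big]\le\frac{3\lambda c}{\tau}.$$

Let $\mathcal N:=\{\sum_u|\nu_u-\mu_u|>1/8\}$. By Cauchy–Schwarz and Markov's inequality,

$$\Pr(\mathcal E\cap\mathcal N)\le\frac{192K\lambda c}{\tau}=\frac{576K^2t}{\tau^2}\cdot\frac cR.\tag{6}$$

*Step 2: the competitor's plan is cheap for our subprovers.* On $G$, choose a plan $\Pi^*$ proved by the competitor, as a function of its transcript. For each subgoal $u$, the event $G_u:=G\cap\{u\in\Pi^*\}$ defines an induced competitor for $u$. Each child cluster has at most two goals, so the expected costs of these competitors sum to at most $2c$.

The event $G_u$ is $\mathcal G$-measurable. The induction hypothesis gives

$$\mathbb E\Big[\mathbf 1_G\sum_{u\in\Pi^*}\nu_u\Big]=\sum_u\mathbb E[\mathbf 1_{G_u}Y_u]\le\frac{2B_{\ell-1}c}{R}.$$

Consequently,

$$\Pr\Big(G\cap\Big\{\sum_{u\in\Pi^*}\nu_u>\tfrac18\Big\}\Big)\le\frac{16B_{\ell-1}c}{R}.\tag{7}$$

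*Step 3: our selected plan is cheap too.* Consider $G\cap\mathcal E$ outside the events in (6) and (7). This event is $\mathcal G$-measurable. On it, the choice of $\widehat\Pi$ gives

$$\sum_{u\in\widehat\Pi}\nu_u\le\sum_{u\in\widehat\Pi}\mu_u+\tfrac18\le\sum_{u\in\Pi^*}\mu_u+\tfrac14\le\sum_{u\in\Pi^*}\nu_u+\tfrac38\le\tfrac12.$$

If $\sum_{u\in\widehat\Pi}Y_u<1$, then every selected subprover succeeds and their total cost is below $R$. Markov's inequality, conditional on $\mathcal G$, bounds the failure probability by $1/2$. Adding (6), (7), and $\Pr(\mathcal E^c)\le2/M\le2c/R$ proves (5).

*Step 4: repetition removes the term $\frac12\Pr(G)$.* Before a call of $\mathsf{Try}_\ell$ within $\mathsf{Prove}_\ell(g)$, condition on its past coins and on the complete columns of all variables it has tested. The other columns retain their original product law.

The competitor now induces a competitor for the restricted goal. Indeed, every one that it finds among the fixed columns is also a one of $x$. We can apply (5) conditionally.

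Let $a_j$ be the probability that $G$ occurs and $\mathsf{Prove}_\ell$ has not succeeded after $j$ calls at scale $R$. Then $a_{j+1}\le a_j/2+\beta c/R$, so

$$a_t\le\frac1M+\frac{2\beta c}{R}\le\frac{(1+2\beta)c}{R}.$$

Success by the end of scale $R$ costs at most $4tR$. Hence

$$Z_g\le4t\Big(1+\sum_{R\in\mathcal R}R\,\mathbf 1[\text{no success by the end of scale }R]\Big).$$

Since $\Pr(G)\le1\le c$, equation (4) holds with $B_\ell:=4t\big(1+(t+1)(1+2\beta)\big)$. This choice satisfies (3). ∎

### A.5 Full proof of the main theorem

Unrolling (3) gives

$$B_L\le(Ct^2)^L\,\frac{K^2t}{\tau^2}\le\frac{A_L(n)}{2\eta^2},$$

once the constant in $A_L$ is large enough.

If $B_L/\gamma\ge n$, test every variable of cost at most $T$. This costs at most $nT$ and finds a proof whenever a prover with budget $T$ would. The theorem follows in this case.

Otherwise, test every variable of cost at most $T/n$, for a total cost of at most $T$. Set every variable of cost greater than $T$ to zero. Multiply the remaining costs by $n/T$, so that they lie in $[1,n]$. Let $g$ be the resulting restriction of $f$. Run $\mathsf{Prove}_L(g)$ with cost cap $B_Ln/\gamma$, which is less than $M$.

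Take an optimal prover for $f$ with budget $T$ on layer $L+1$. Its success event $G$ has probability at least $V_T(f,p^{-\eta})$. Conditional on the columns of the cheap variables, it induces a competitor for $g$ of rescaled cost at most $n$. By Lemma A.3,

$$\Pr\big(G\cap\{Z_g\ge B_Ln/\gamma\}\big)\le\gamma.$$

On the rest of $G$, our prover succeeds within its cap. In the original units it spends at most $T+B_LT/\gamma$. This proves Theorem 3.1. ∎

### A.6 Removing the shift and the budget

**Proof of Proposition 4.1.** The second derivative of $\theta\mapsto\ln(1+e^\theta)$ is at most $1/4$. The relative entropy between two Bernoulli laws whose log-odds differ by $\eta$ is therefore at most $\eta^2/8$. By the chain rule, the two transcript laws of an optimal prover have relative entropy at most $m\eta^2/8$. Pinsker's inequality bounds their total variation distance by $\eta\sqrt m/4$. ∎

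**Proof of Theorem 4.3.** We first construct, for every restriction $g$ of $f$ and every $T$, a prover with cost at most $\alpha T$ and success probability at least $V_T(g,p)-1/8$. In the constructions below, testing some variables first cannot lower the expected value of $V_T$ for the remaining formula, because the old optimal prover can still be simulated.

For arbitrary depth, test all variables of cost at most $T/\sqrt n$. Apply Theorem 3.1 to the remaining formula with $\gamma=1/10$ and $\eta=n^{-1/4}/10$. By Proposition 4.1, the loss in success probability is at most $1/10+1/40=1/8$. This gives $\alpha\le CA_L(n)\sqrt n$.

For the depth bound, let $b$ be as in Proposition 4.2. If $b>n$, test all variables of cost at most $T$. Otherwise, treat the cheap and expensive variables and rescale as in Appendix A.5. Apply Theorem 3.1 with budget $T'$, shift $\eta=1/(64b)$, and $\gamma=1/16$. Proposition 4.2 again bounds the total loss by $1/8$. In both cases,

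$$\alpha\le CA_L(n)\,tb^3\le CA_L(n)(C\log n)^{12d+4}.$$

Use the construction with the smaller bound on $\alpha$. It also applies to $\neg g$, which is a monotone read-once formula in the negated variables.

Assume that $f$ is nonconstant, and put $T_j:=2^j\min_ic_i$. In phase $j=0,1,\dots$, run both provers with budget parameter $T_j$, starting from the current restriction. Stop if the formula is determined. Once $T_j\ge\sum_ic_i$, test everything. The number of phases is polynomial in the input length.

Let $X$ be the cost of an optimal evaluation strategy on $x$. Conditional on our history, that strategy can be simulated on the current restriction $g$. Hence

$$V_{T_j}(g,p)+V_{T_j}(\neg g,1-p)\ge\Pr(X\le T_j\mid\text{history}).$$

Our two provers succeed on disjoint events. If $a_j$ is the probability that $f$ is undetermined after phase $j$, it follows that

$$a_j\le a_{j-1}/4+\Pr(X>T_j),\qquad a_{-1}=1=\Pr(X>T_{-1}).$$

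The finite sum $\Sigma:=\sum_{j\ge-1}T_ja_j$ therefore satisfies

$$\Sigma\le\Sigma/2+\mathbb E\sum_{j\ge-1:\,T_j<X}T_j\le\Sigma/2+2\,\mathrm{OPT}.$$

Our expected cost is at most $\sum_{j\ge0}2\alpha T_ja_{j-1}=4\alpha\Sigma\le16\alpha\,\mathrm{OPT}$. ∎

**Proof of Corollary 5.1.** The function $v(\theta):=V_T(f,p^\theta)$ is nondecreasing and takes values in $[0,1]$. Thus

$$\int_{\mathbb R}\big(v(\theta)-v(\theta-\eta)\big)\,d\theta\le\eta.$$

For $\eta=\gamma^2$, the integrand exceeds $\gamma$ on a set of measure at most $\gamma$. Outside that set, Theorem 3.1 gives the stated success probability. With $L=\lceil20/\varepsilon\rceil$, the cost is at most $A_L(n)T/\gamma^5=O(n^\varepsilon T)$. ∎

## Appendix B. Repairing Proofs in Shallow Formulas

This appendix proves Proposition 4.2. The provers constructed here are used only in the analysis and need not be efficient.

Assume that $f$ is nonconstant, and merge gates so that AND and OR alternate. Couple $x\sim p$ and $y\sim p^{-\eta}$ independently across coordinates, with $y\le x$. Direct calculation gives

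$$\Pr(y_i=0\mid x_i=1)=(1-e^{-\eta})\Pr(y_i=0)\le\eta\Pr(y_i=0).\tag{8}$$

An *$x$-prover* reads $x$, and a *$y$-prover* reads $y$. A $y$-prover can simulate a test of $x_i$ by testing $y_i$ and sampling from the conditional law.

### B.1 Difficulty ratings

We assign every node $v$ a rating $\Gamma_v\in\mathcal R\cup\{\infty\}$, which depends only on the bits of $y$ below $v$.

For a leaf or an AND node, go through $R\in\mathcal R$ in increasing order. At each scale, continue from the current partial assignment with a deterministic $y$-prover maximizing

$$R\Pr(\text{success})-\mathbb E[\text{further cost}].$$

Choose it by backward induction, so that it is optimal from every state. Let $\Gamma_v$ be the scale at which $v$ is proved, or $\infty$ if it is never proved. For an OR node, let $\Gamma_v$ be the minimum rating of its children.

Put $W_{v,R}:=\min\{\Gamma_v,R\}/R$. For $R\in\mathcal R$,

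$$RW_{v,R}=1+\sum_{r\in\mathcal R,\ r<R}r\,\mathbf 1[\Gamma_v>r].\tag{9}$$

**Lemma B.1 (Ratings measure proof cost).** *The following hold for every node $v$ and every $R\in\mathcal R$.*

1. *A $y$-prover for $v$ with success event $G$ and expected cost $c$ satisfies $\mathbb E[\mathbf 1_GW_{v,R}]\le2tc/R$.*
2. *There is a $y$-prover that succeeds whenever $\Gamma_v\le R$ and costs at most $18tR$ except with probability $M^{-3}$.*

*Proof.* For a leaf or an AND node, the optimal value is zero at any state where scale $r$ ends without success. Conditioning on that state gives $\Pr(G,\Gamma_v>r)\le c/r$. For an OR node, partition $G$ according to a proved child and sum this inequality over the induced provers. Part 1 follows from (9) and $\Pr(G)\le c$.

For part 2, first consider a leaf or an AND node. Optimal values are nonnegative. From every state, the expected remaining cost through scale $R$ is therefore at most $R$ times the probability of success through that scale.

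For an OR node, run these processes for its children in turn, stopping at the first success. The current child has expected remaining cost at most $R$. The later children together have expected cost at most $R$, since the events that each is the first to succeed are disjoint. In every case each test costs at most $R$. Apply Lemma A.1 with $D=2R$ and $j=3t$. ∎

### B.2 The repair inequality

Let $b_j:=(C_0t)^{4j+1}$ and $\zeta_j:=\eta b_j$. The choice of $\eta$ in Proposition 4.2 gives $\zeta_j\le1/64$ for $j\le d$.

**Lemma B.2 (Repair).** *Let $v$ be the root of a subformula of depth at most $j\le d$. For every $R\in\mathcal R$ and every $x$-prover for $v$, with success event $G$ and expected cost $c$,*

$$\mathbb E[\mathbf 1_GW_{v,R}]\le\frac{b_jc}{R}+\zeta_j\min\{\Pr(G),\mathbb EW_{v,R}\}.\tag{10}$$

*Proof.* The right side is concave in $(c,\Pr(G))$. We may therefore assume that the prover is deterministic and makes at least one test. In particular, $1/M\le c/r$ for every $r\in\mathcal R$.

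**Leaves.** Simulating the prover and declaring success only if $y_i=1$ gives a $y$-prover. Lemma B.1 and (8) yield

$$\mathbb E[\mathbf 1_GW_{v,R}]\le2tc/R+\eta\Pr(G)\Pr(y_i=0).$$

Since $\Pr(y_i=0)\le\mathbb EW_{v,R}$, this proves (10).

For a gate $v$, assume (10) for its children, and abbreviate $\bar b=b_{j-1}$ and $\zeta=\zeta_{j-1}$.

**OR gates.** Partition $G$ into events $G_u$ according to a proved child $u$. Since $W_{v,R}\le W_{u,R}$,

$$\mathbb E[\mathbf 1_GW_{v,R}]\le\bar bc/R+\zeta\Pr(G).\tag{11}$$

For the other term of the minimum, fix $r\in\mathcal R$. Put $h_u:=\Pr(\Gamma_u>r)$ and $a_u:=\mathbb EW_{u,r}\ge h_u$. Let $E_u$ be the event that every child other than $u$ has rating greater than $r$.

Conditional on $E_u$, the prover induces an $x$-prover for $u$, of some expected cost $c_u$. These costs satisfy $\sum_u\Pr(E_u)c_u\le c$. Let $e_u:=\Pr(G_u,\Gamma_u>r\mid E_u)$. The induced prover succeeds with probability at most $1-h_u+e_u$, so (10) gives

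$$e_u\le\bar bc_u/r+\zeta\big(\min\{1-h_u,a_u\}+e_u\big).$$

At least one of $1-h_u$ and $a_u$ is at least $1/2$. Hence

$$e_u\le2\bar bc_u/r+4\zeta(1-h_u)a_u.$$

On $E_u$ we have $W_{u,r}=W_{v,r}$, so independence gives $\Pr(E_u)a_u\le\mathbb EW_{v,r}$. If $\sum_u(1-h_u)\le t$, it follows that

$$\Pr(G,\Gamma_v>r)=\sum_u\Pr(E_u)e_u\le2\bar bc/r+4\zeta t\,\mathbb EW_{v,r}.$$

If $\sum_u(1-h_u)>t$, the same bound holds because $\Pr(\Gamma_v>r)=\prod_uh_u\le e^{-t}\le c/r$. Substituting into (9) gives

$$\mathbb E[\mathbf 1_GW_{v,R}]\le3t\bar bc/R+4t^2\zeta\,\mathbb EW_{v,R}.$$

Together with (11), this proves (10) for OR gates.

**AND gates.** Fix $R$ and omit it from the subscripts. Put $W:=\min\{1,\sum_uW_u\}$, where the sum is over the children of $v$. The proof has three steps.

*Step 1: compare $W_v$ with $W$.* Construct a $y$-prover as follows. Simulate the given $x$-prover. If it succeeds, try to prove each child by running its provers from Lemma B.1(2) at increasing scales. Cap the total cost of this second stage at $36tR$.

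By a union bound over children and scales, all the cost bounds in Lemma B.1(2) hold except with probability $1/M$. When they hold, the second stage costs at most $36tRW$ and succeeds if $W<1$. Lemma B.1(1) therefore gives

$$\mathbb E[\mathbf 1_GW_v]\le\frac{2tc}{R}+(72t^2+1)\Big(\mathbb E[\mathbf 1_GW]+\frac1M\Big)\le Ct^2\Big(\frac cR+\mathbb E[\mathbf 1_GW]\Big).\tag{12}$$

Conversely, the process defining $\Gamma_v$ has expected cost through scale $R$ at most

$$\sum_{r\le R}r\Pr(\Gamma_v=r)\le R\,\mathbb EW_v.$$

It proves every child when $\Gamma_v\le R$. Applying Lemma B.1(1) to the induced provers gives

$$\mathbb EW\le2t\,\mathbb EW_v+\Pr(\Gamma_v>R)\le3t\,\mathbb EW_v.\tag{13}$$

*Step 2: bound $W$ relative to $\Pr(G)$.* For a partial assignment $\rho$ to the $x$-variables of a child $u$, define

$$\varphi_u(\rho):=\mathbb E[W_u\mid\rho],\qquad \psi_u:=\min\{\varphi_u,2\zeta\},\qquad \omega_u(\rho):=\mathbf 1[\rho\text{ proves }u]\,e^{\psi_u(\rho)/(8\zeta)}.$$

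Let $\xi:=\bar b/(\zeta R)$. We claim that every strategy on these variables satisfies

$$\mathbb E\big[\omega_u\,e^{-\xi\cdot\mathrm{cost}}\big]\le1.\tag{14}$$

To see this, abort the strategy just before each test $i$ with probability $1-e^{-\xi c_i}$. Let $a$ be the abort probability and $c'$ the resulting expected cost. Let $G'$ be the event that it finishes without an abort and has proved $u$. Since $1-e^{-z}\ge ze^{-z}$, we have $a\ge\xi c'$.

Write $h:=\mathbb EW_u$ and $s:=\mathbb E[\mathbf 1_{G'}W_u]$. The induction hypothesis gives $s\le\zeta(a+h)$. We also have

$$\Pr(G')\le1-a,\qquad \Pr(G')\le1-h+s.$$

Average these two inequalities and use $e^z\le1+2z$ on $[0,1/4]$. The left side of (14) equals $\mathbb E[\mathbf 1_{G'}e^{\psi_u/(8\zeta)}]$, which is at most

$$\Pr(G')+\frac{s}{4\zeta}\le1-\frac{a+h}{2}+\frac s2+\frac{s}{4\zeta}\le1.$$

This proves (14).

Let $U_u(\rho)$ be the maximum of $\mathbb E[\omega_ue^{-\xi\cdot\text{further cost}}]$ over continuations from $\rho$. Then $U_u\ge\omega_u$, and $U_u(\emptyset)\le1$ by (14). Under any strategy for $v$, the process

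$$e^{-\xi\cdot\text{cost so far}}\prod_uU_u(\rho_u)$$

is a supermartingale. Indeed, each test changes one factor and is one of the options in the maximum defining that factor. Thus our $x$-prover satisfies

$$\mathbb E\Big[\mathbf 1_G\exp\Big(\sum_u\frac{\psi_u}{8\zeta}-\xi\cdot\mathrm{cost}\Big)\Big]\le1.$$

Jensen's inequality, conditional on $G$, gives

$$\mathbb E\Big[\mathbf 1_G\sum_u\psi_u\Big]\le\frac{8\bar bc}{R}+8\zeta\Pr(G)\ln\frac1{\Pr(G)}.$$

It remains to account for the truncation in $\psi_u$. Apply (10) to the induced prover with success event $G_u:=G\cap\{\varphi_u>2\zeta\}$, and let $c_u$ be its expected cost. Since $\zeta\Pr(G_u)\le\frac12\mathbb E[\mathbf 1_{G_u}\varphi_u]$, we obtain

$$\mathbb E[\mathbf 1_{G_u}\varphi_u]\le2\bar bc_u/R.$$

Finally, $z\ln(1/z)\le z\ln M+1/M$ on $[0,1]$. Combining these bounds gives

$$\mathbb E[\mathbf 1_GW]\le\sum_u\mathbb E[\mathbf 1_G\varphi_u]\le14\bar bc/R+8\zeta t\Pr(G).\tag{15}$$

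*Step 3: bound $W$ relative to its mean.* By independence,

$$\mathbb EW\ge1-\prod_u(1-\mathbb EW_u)\ge1-\exp\Big(-\sum_u\mathbb EW_u\Big).$$

If $\mathbb EW\le1/2$, this implies $\sum_u\mathbb EW_u\le2\mathbb EW$. Summing the induction hypothesis over the children then gives

$$\mathbb E[\mathbf 1_GW]\le\bar bc/R+2\zeta\,\mathbb EW.$$

If $\mathbb EW>1/2$, use $\Pr(G)\le2\mathbb EW$ in (15). In both cases, together with (15),

$$\mathbb E[\mathbf 1_GW]\le14\bar bc/R+16\zeta t\min\{\Pr(G),\mathbb EW\}.$$

Equations (12) and (13) now give (10), with both constants multiplied by at most $Ct^4$. A sufficiently large $C_0$ completes the induction. ∎

### B.3 Proof of the shallow-formula proposition

Choose $R\in\mathcal R$ with $64bn\le R\le128bn$. This is possible because $b\le n$. Apply Lemma B.2 at the root to an optimal $x$-prover with budget $n$. It gives

$$\Pr(G,\Gamma_f>R)\le\frac{bn}{R}+\eta b\le\frac1{32}.$$

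Run the $y$-prover of Lemma B.1(2), capped at $18tR\le T'$. Its success probability is at least

$$V_n(f,p)-\frac1{32}-M^{-3}\ge V_n(f,p)-\frac1{16}.$$

This proves Proposition 4.2. ∎
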